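\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\bf Local Maxima in Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution regression estimator of Chen, Ma and Zhou maximizes the likelihood that a kernel density estimate of the residuals assigns to those same residuals. This likelihood is not concave, and we ask when it has false local maxima. Suppose that the error density is unimodal, with unbounded support and finite Fisher information. We prove that, for any nondegenerate sub-Gaussian design and with probability tending to one, the likelihood has exactly one stationary point in a ball of any given radius about the true parameter. Gradient ascent reaches this point geometrically fast from anywhere in the ball. No symmetry, error moments or trimming are needed, and the number of predictors may diverge. The proof rests on a new inequality: when an arbitrary signal added to unimodal noise is amplified, the density of the sum decreases in the majorization order. In particular, mutual information is monotone in the signal-to-noise ratio for every unimodal noise. The inequality was known for log-concave noise, and we show that it essentially characterizes unimodality. When the error has two well separated modes, every nondegenerate finitely supported design in dimension $p$ produces at least $3^p$ local maxima.
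\end{abstract}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62J05; secondary 60E15, 62G20, 94A17
\end{quote}

\section{Introduction}

A regression method that learns the error distribution from the data usually gives up convexity. It then matters whether the point returned by an optimizer is the point described by the theory.

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (i.i.d.) with
\[
Y_i=\nu+x_i^\top\beta_0+\varepsilon_i ,
\]
where $x_i\in\R^p$ and $\varepsilon_i$ is independent of $x_i$ with unknown density $f$. Given a kernel $K$ and a bandwidth $h$, the distribution regression estimator of \citet{CMZ} maximizes
\begin{equation}\label{lik}
\ell_{nh}(\beta)=\sum_{j=1}^n\log\Big[\frac1{nh}\sum_{i=1}^nK\Big(\frac{(Y_j-Y_i)-(x_j-x_i)^\top\beta}{h}\Big)+n^{-1000}\Big].
\end{equation}
Closely related estimators were studied by \citet{WTP}, \citet{YD} and \citet{YZ}. The proofs of \citet{CMZ} concern a local maximizer near $\beta_0$, while their computations use a general purpose local optimizer. They report that the maximization is easier than the form of \eqref{lik} suggests. We ask whether there is a reason for this. Can $\ell_{nh}$ have other local maxima, and which feature of the model decides?

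The deciding feature turns out to be unimodality of the error. If $f$ is unimodal, the population version of \eqref{lik} decreases along every ray from $\beta_0$, whatever the design. Under mild conditions the sample likelihood then has a single stationary point in any given ball about $\beta_0$, and so does its adaptive LASSO version. Two modes can destroy this property, although they cannot do so when the predictors are normal.

The population criterion is the negative entropy of the residual, so the first task is to show that the entropy of $\varepsilon+tZ$ increases with $t\ge0$ for an arbitrary $Z$ independent of $\varepsilon$. This question also appears in work on the Kneser--Poulsen conjecture. \citet[Theorem 2.3]{AALMZ} prove the corresponding majorization inequality when $Z$ and $\varepsilon$ are both log-concave. For arbitrary $Z$ and log-concave $\varepsilon$ it follows from \citet{LT}; see \citet[Remark 6]{AL}. That argument uses preservation of the dispersive order under convolution, which holds only for log-concave densities. For Shannon entropy, data processing also settles the case where $\varepsilon$ or $Z$ is self-decomposable. For general $Z$, these results leave out even the contaminated normal error $0.9N(0,1)+0.1N(0,9)$. For symmetric unimodal errors, \citet{CG} and \citet{CWZP} locate the global minimum of the entropy but do not exclude local ones. In the opposite direction, \citet{VPV} found false entropy minima in blind separation of strongly multimodal sources.

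The second task is to pass to the sample. We follow the plan of \citet{MBM} and prove uniform convergence of gradients and Hessians. Their theorems concern averages of independent losses and do not apply to \eqref{lik}. Nor can we simply replace the kernel estimate by $f$, since the untrimmed likelihood involves tail regions where that estimate is poor. We use translation invariance and integration by parts to move all derivatives off the kernel. A different response to nonconvexity is to search only among convex losses \citep{FKXS}, at a cost in efficiency when $f$ is not log-concave.

Section \ref{sec2} treats the population criterion, and Section \ref{sec3} treats the likelihood itself. Section \ref{sec4} considers multimodal errors and the limits of the results. The proofs are collected in the Appendix.

\section{The Population Criterion}\label{sec2}

The intercept cancels in \eqref{lik}, so we take $\nu=0$. Put $\delta=\beta_0-\beta$. The residual $\varepsilon+x^\top\delta$ has density $q_\delta(y)=Ef(y-x^\top\delta)$, and
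\[
G_n(\delta)=-n^{-1}\ell_{nh}(\beta_0-\delta)
\]
estimates its entropy $H(q_\delta)=-\int q_\delta\log q_\delta$. Since the entropy may be infinite, we work with the mutual information $G(\delta)$ between $x$ and the residual. It equals $H(q_\delta)-H(f)$ when these entropies are finite.

For a density $q$ and $s>0$ let
\[
M_s(q)=\int (q(y)-s)_+\,dy .
\]
One says that $q$ majorizes $\tilde q$ if $M_s(q)\ge M_s(\tilde q)$ for all $s$. The R\'enyi entropies $(1-\alpha)^{-1}\log\int q^\alpha$ are then ordered in the opposite direction. Any integrable $U\ge0$ satisfies
\[
E(U\log U)-EU\log EU=\int_0^\infty\{E(U-s)_+-(EU-s)_+\}\frac{ds}s .
\]
Taking $U=f(y-x^\top\delta)$ and integrating over $y$ gives
\begin{equation}\label{layer}
G(\delta)=\int_0^\infty\{M_s(f)-M_s(q_\delta)\}\frac{ds}{s},
\end{equation}
with a nonnegative integrand.

We call $f$ unimodal if it is nondecreasing to the left of some point and nondecreasing nowhere else is required: it is nonincreasing to the right of that point. Statements about derivatives use one further assumption.

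\begin{condition}\label{c1}
The density $f$ is absolutely continuous, and its score $\psi=-f'/f$ satisfies $J=E\psi(\varepsilon)^2<\infty$.
\end{condition}

\begin{theorem}\label{t1}
Let $f$ be unimodal and let $x$ have any distribution.
\begin{enumerate}
\item[(a)] For every $\delta$ and $s>0$, $M_s(q_{t\delta})$ is nonincreasing in $t\ge0$. Hence $G(t\delta)$ and all R\'enyi entropies of $q_{t\delta}$ are nondecreasing in $t\ge0$.
\item[(b)] If Condition \ref{c1} holds and $E\|x\|^2<\infty$, then $G$ is continuously differentiable. Moreover, $\delta^\top\nabla G(\delta)>0$ whenever the support of $x^\top\delta$ contains two distinct points whose distance is less than the length of the support of $f$.
\end{enumerate}
\end{theorem}

In particular, if $f$ has unbounded support and $x$ has a nonsingular covariance matrix, part (b) leaves $\delta=0$ as the only stationary point of $G$. The support requirement in (b) is necessary. Without it the translates of $f$ do not overlap, and $G(t\delta)$ is constant for $t\ge1$.

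\begin{remark}\label{r1}
The monotonicity of $M_s(q_{t\delta})$ also holds for heteroscedastic errors whose conditional density given $x$ is unimodal and symmetric about zero, with $q_\delta$ still denoting the density of the residual. Our proof covers this case. The results of \citet{CG} and \citet{CWZP} compare $t=0$ with $t=1$ in this setting.
\end{remark}

The class of errors in Theorem \ref{t1}(a) cannot essentially be enlarged.

\begin{theorem}\label{t2}
Let $f$ be continuous and vanish at infinity, and suppose that its set of maximizers contains no interval. If, for $p=1$ and every finitely supported design, the R\'enyi entropies of $q_\delta$ of all orders $\alpha>1$ are nondecreasing in $\delta\ge0$, then $f$ is unimodal.
\end{theorem}

This converse uses large orders $\alpha$, and we do not claim it for Shannon entropy alone.

\section{Stationary Points of the Likelihood}\label{sec3}

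From now on the error distribution is fixed, while $p$ and the law of $x$ may change with $n$. Write $B(R)=\{\beta:\|\beta-\beta_0\|\le R\}$.

\begin{condition}\label{c2}
The kernel $K$ is a positive symmetric density, nonincreasing on $[0,\infty)$ and three times continuously differentiable. For some $C,c>0$,
\[
K(z)\le Ce^{-c|z|},\qquad |K^{(k)}(z)|\le C(1+|z|)^kK(z),\quad k=1,2,3 .
\]
\end{condition}

\begin{condition}\label{c3}
There are constants $c_0,C_0>0$ such that $\mathrm{Var}(x^\top u)\ge c_0$ and $E\exp\{(x^\top u)^2/C_0\}\le2$ for all unit vectors $u$.
\end{condition}

\begin{condition}\label{c4}
The bandwidth may depend on the data but not on $\beta$. With probability tending to one it lies in a nonrandom interval $[h_-,h_+]$, where $h_+\to0$ and $p\log^7n=o(nh_-^4)$.
\end{condition}

\begin{remark}
The normal and logistic kernels satisfy Condition \ref{c2}. Condition \ref{c3} allows discrete predictors. Condition \ref{c4} admits any data-driven bandwidth of exact order $n^{-1/5}$ when $p=o(n^{1/5}/\log^7n)$. With $h=1/\log n$ it admits $p=o(n/\log^{11}n)$.
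\end{remark}

\begin{theorem}\label{t3}
Assume Conditions \ref{c1}--\ref{c4}, and let $f$ be unimodal with unbounded support. For every $R>0$ there are constants $m,\gamma_0>0$, not depending on $n$, $p$ or $h$, such that the following statements hold with probability tending to one.
\begin{enumerate}
\item[(a)] The likelihood $\ell_{nh}$ has exactly one stationary point $\widehat\beta$ in $B(R)$, and
\[
n^{-1}(\widehat\beta-\beta)^\top\nabla\ell_{nh}(\beta)\ge m\|\widehat\beta-\beta\|^2\quad\text{for all }\beta\in B(R).
\]
\item[(b)] For every $\beta^{(0)}\in B(R)$ and $0<\gamma\le\gamma_0$, the iterates $\beta^{(k+1)}=\beta^{(k)}+\gamma n^{-1}\nabla\ell_{nh}(\beta^{(k)})$ satisfy
\[
\|\beta^{(k)}-\widehat\beta\|^2\le(1-\gamma m)^k\|\beta^{(0)}-\widehat\beta\|^2 .
\]
\item[(c)] If $E\log(1+|\varepsilon|)<\infty$, then $\widehat\beta$ is the unique maximizer of $\ell_{nh}$ over $\R^p$.
\item[(d)] Let $\lambda_n\ge0$ and finite random weights $\hat w_j\ge0$ satisfy $\lambda_n^2\sum_{j:\beta_{0j}\ne0}\hat w_j^2\to0$ in probability. Then the penalized criterion
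\[
-n^{-1}\ell_{nh}(\beta)+\lambda_n\sum_{j=1}^p\hat w_j|\beta_j|
\]
has exactly one stationary point $\widetilde\beta$ in $B(R)$, in the sense of subgradients, and $\widetilde\beta$ minimizes it over $B(R)$.
\end{enumerate}
Both $\|\widehat\beta-\beta_0\|$ and $\|\widetilde\beta-\beta_0\|$ tend to zero in probability.
\end{theorem}

Thus any algorithm that stops at a stationary point in the ball has found the consistent one. The starting value need not be consistent. It suffices that its distance from $\beta_0$ be bounded, and the number of gradient steps needed for a given accuracy is then bounded in $n$, $p$ and $h$. Part (d) covers the adaptive LASSO criterion of \citet{CMZ}, since the weights of the zero coefficients are unrestricted.

\section{Multimodal Errors and Examples}\label{sec4}

For normal predictors, no assumption on the error is needed to exclude stationary points at a fixed distance from $\beta_0$.

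\begin{theorem}\label{t4}
Assume Conditions \ref{c2}--\ref{c4}. Let $x$ be normal and let $\varepsilon$ have any distribution. For all $0<\kappa<R$ there is $c>0$ such that, with probability tending to one,
\[
n^{-1}(\beta_0-\beta)^\top\nabla\ell_{nh}(\beta)\ge c\quad\text{whenever }\kappa\le\|\beta-\beta_0\|\le R .
\]
If Condition \ref{c1} also holds, all conclusions of Theorem \ref{t3} hold.
\end{theorem}

\begin{example}
\citet{CMZ} simulate seven error laws with normal predictors. For the normal, $t(3)$, Laplace and Cauchy laws, Theorem \ref{t3} gives a unique stationary point in $B(R)$ under every design satisfying Condition \ref{c3}. For their bimodal normal mixture, Theorem \ref{t4} gives the same conclusion under their design. Their gamma and exponential laws fail Condition \ref{c1}. For these two, Theorem \ref{t1}(a) applies to every design, and Theorem \ref{t4} shows that all stationary points in $B(R)$ are consistent under their design.
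\end{example}

Simulations with normal predictors can therefore miss a real difficulty with multimodal errors. The next theorem shows that neither unimodality nor the restriction to a ball can be dropped from Theorem \ref{t3}.

\begin{theorem}\label{t5}
Assume Conditions \ref{c2}--\ref{c4}, with $p$ and the law of $x$ fixed.
\begin{enumerate}
\item[(a)] Let $x$ take finitely many values, and let $f=(1-w)f_0+wf_0(\cdot-L)$, where $0<w<1$ and $f_0$ satisfies Condition \ref{c1}. For every sufficiently large $L$ there are $0<\kappa<R$ such that, with probability tending to one, $\ell_{nh}$ has at least $3^p$ local maximizers in $B(R)$, of which at least $3^p-1$ lie outside $B(\kappa)$.
\item[(b)] Let $p=1$, let $x$ have a bounded density, and let $f$ be any density. With probability tending to one, $\ell_{nh}$ has a local maximizer outside $B(n^2h_+^{1/2})$.
\end{enumerate}
\end{theorem}

The maxima in (a) arise when a wrong slope superimposes one mode of the error on the other, which is the mechanism studied by \citet{VPV}. Those in (b) are very remote and come from pairs of nearly equal predictors. We do not determine the radius at which false maxima first appear under unimodal errors.

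\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

We first prove six lemmas. For a real random variable $Z$, let $q_Z$ be the density of $\varepsilon+Z$ and let $\I(Z)$ be the mutual information between $Z$ and $\varepsilon+Z$. Put
\[
\langle U,V\rangle_Z=E\{E(U\mid\varepsilon+Z)\,E(V\mid\varepsilon+Z)\}.
\]
Inside such expressions $\psi$ stands for $\psi(\varepsilon)$. Lebesgue measure is denoted by $|\cdot|$, and a unimodal $f$ is taken to have its mode at zero. Positive constants $C,c$ do not depend on $n,p,h$ and may change from line to line. Under Condition \ref{c1} we have $f'\in L^1$, so $f$ is bounded, is uniformly continuous and vanishes at infinity, and $E\psi=0$.

\begin{lemma}\label{l1}
Suppose that $\varepsilon$ is independent of $Z$ and has a unimodal density, or that its conditional density given $Z$ is unimodal and symmetric about zero. Let $f_z$ be the conditional density of $\varepsilon+Z$ given $Z=z$. Fix $z_0$, and for $a,b>0$ and $d\ge0$ define
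\begin{gather*}
q_-=E\{f_Z\one(Z\le z_0)\},\qquad q_+=E\{f_Z\one(Z>z_0)\},\\
m_{ab}(d)=\big|\{q_->a\}\cap(\{q_+>b\}+d)\big| .
\end{gather*}
Then $m_{ab}(d)\le m_{ab}(0)$. Moreover, $Z^d=Z+d\one(Z>z_0)$ satisfies
\begin{equation}\label{gap}
M_s(q_Z)-M_s(q_{Z^d})=\int_0^s\{m_{a,s-a}(0)-m_{a,s-a}(d)\}\,da\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $u<v$. We claim that there are no $z<z'$ with
\[
f_z(u)<f_z(v)\quad\text{and}\quad f_{z'}(u)>f_{z'}(v).
\]
In the independent case these inequalities force $u-z<0$ and $v-z'>0$. Then
\[
f(u-z')\le f(u-z)<f(v-z)\le f(v-z'),
\]
a contradiction. In the symmetric case they force $z>(u+v)/2>z'$, again a contradiction.

Hence either $f_z(u)\ge f_z(v)$ for all $z\le z_0$, or $f_z(u)\le f_z(v)$ for all $z>z_0$. A unimodal function attains its minimum over $[u,v]$ at an endpoint. Averaging over $z$ therefore gives
\begin{equation}\label{alt}
q_-\ge q_-(v)\ \text{ on }[u,v]\qquad\text{or}\qquad q_+\ge q_+(u)\ \text{ on }[u,v].
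\end{equation}

Let $A_-=\{q_->a\}$, $A_+=\{q_+>b\}$, $l=\inf A_+$ and $r=\sup A_-$. If either set is empty or $l\ge r$, then $m_{ab}(d)=0$. Otherwise take $u_k\in A_+$ tending to $l$ and $v_k\in A_-$ tending to $r$. By \eqref{alt}, $[u_k,v_k]$ lies in $A_-$ or in $A_+$ for each large $k$. One alternative occurs infinitely often, so $(l,r)$ lies in $A_-$ or in $A_+$.

If $(l,r)\subset A_+$, then $A_-\cap(A_++d)\subset A_-\cap[l,r]$, and the last set lies in $A_-\cap A_+$ apart from two points. If $(l,r)\subset A_-$, the same reasoning applies to $(A_--d)\cap A_+\subset A_+\cap[l,r]$. In both cases $m_{ab}(d)\le m_{ab}(0)$.

Finally $q_{Z^d}=q_-+q_+(\cdot-d)$, and for $a',b'\ge0$,
\[
(a'+b'-s)_+=(a'-s)_++(b'-s)_++\int_0^s\one(a'>a,\ b'>s-a)\,da .
\]
Insert $a'=q_-(y)$ and $b'=q_+(y-d)$ and integrate over $y$ to obtain \eqref{gap}.
\end{proof}

\begin{lemma}\label{l2}
Let $Z_n\to Z$ almost surely, and let $U_n\to U=W\chi(\varepsilon)$ in $L^2$. Here $W$ and $\chi(\varepsilon)$ are square integrable, and $(W,Z,Z_1,Z_2,\dots)$ is independent of $\varepsilon$. Then $E(U_n\mid\varepsilon+Z_n)\to E(U\mid\varepsilon+Z)$ in $L^2$.
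\end{lemma}

\begin{proof}
Conditional expectation is a contraction, so we may assume that $U_n=U$ and that $W$ and $\chi$ are bounded. It then suffices to prove convergence in $L^1$. By continuity of translation in $L^1(\R)$, the functions $q_{Z_n}$ and $r_n(y)=E\{W(\chi f)(y-Z_n)\}$ converge in $L^1(\R)$ to $q_Z$ and $r(y)=E\{W(\chi f)(y-Z)\}$. For bounded continuous $g$ it follows that
\begin{align*}
E|E(U\mid\varepsilon+Z_n)-g(\varepsilon+Z_n)|&=\int|r_n-gq_{Z_n}|\\
&\to\int|r-gq_Z|=E|E(U\mid\varepsilon+Z)-g(\varepsilon+Z)| .
\end{align*}
The limit can be made arbitrarily small by the choice of $g$, and $g(\varepsilon+Z_n)\to g(\varepsilon+Z)$ in $L^1$.
\end{proof}

Derivative formulas of the following kind are familiar in information theory \citep{GSV}. We include a proof under our assumptions.

\begin{lemma}\label{l3}
Assume Condition \ref{c1}, and let $(Z,W)$ be square integrable and independent of $\varepsilon$. Then $\I(Z+tW)$ is finite and continuously differentiable in $t$, with derivative $\langle W,\psi\rangle_{Z+tW}$.
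\end{lemma}

\begin{proof}
Write $q=q_{Z+tW}$ and $r(y)=E\{Wf(y-Z-tW)\}$. Then $\partial q/\partial t=-r'$. The conditional expectations of $W$ and $\psi$ given $\varepsilon+Z+tW$ are $r/q$ and $-q'/q$, so $\int|q'r|/q\le(JEW^2)^{1/2}$.

For $\eta>0$ put $\phi(a)=\int_0^\infty(a-s)_+(s+\eta)^{-1}ds$. Its derivative $\log(1+a/\eta)$ is bounded on $[0,\|f\|_\infty]$. By Fubini's theorem and integration by parts, $\int\phi(q)$ is absolutely continuous in $t$, with derivative
\[
-\int r'\log(1+q/\eta)=\int\frac{q'r}{q+\eta}.
\]
As $\eta\downarrow0$, this converges boundedly to $-\langle W,\psi\rangle_{Z+tW}$. By \eqref{layer}, $\int\phi(f)-\int\phi(q)$ increases to $\I(Z+tW)$. Hence
\[
\I(Z+tW)=\I(Z)+\int_0^t\langle W,\psi\rangle_{Z+t'W}\,dt' .
\]
Applying this to the pair $(0,Z)$ shows that $\I(Z)<\infty$. The integrand is continuous by Lemma \ref{l2}.
\end{proof}

We turn to the sample. For $e\in\R^n$ and $0\le\rho\le K(0)$ put
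\[
K_{ji}=K\Big(\frac{e_j-e_i}h\Big),\qquad S_j=\rho+\sum_{i=1}^nK_{ji},\qquad F(e)=\sum_{j=1}^n\log S_j .
\]
With $\rho=n^{-999}h$ and $e_i=\varepsilon_i+x_i^\top\delta$, we have $G_n(\delta)=\log(nh)-F(e)/n$. Divide the line into cells of length $h$. If a cell contains $N$ of the $e_j$, each of them has $S_j\ge NK(1)$. Thus
\begin{equation}\label{cell}
\sum_{j:\,e_j\in\text{cell}}S_j^{-1}\le 1/K(1).
\end{equation}
Summing over cells and using the decay of $K$ gives, for every $e$, $i$ and $r\ge0$,
\begin{equation}\label{col}
\sum_{j:\,|e_j-e_i|\ge rh}K_{ji}/S_j\le C\exp(-cr).
\end{equation}

\begin{lemma}\label{l4}
Assume Conditions \ref{c2}--\ref{c4}, with any error distribution. Then $u^\top\nabla G_n(\delta)$ and $u^\top\nabla^2G_n(\delta)u$ differ from their expectations by $o_p(1)$, uniformly in $\|\delta\|\le R$, $\|u\|=1$ and $h\in[h_-,h_+]$. The expectations are taken with $h$ fixed.
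\end{lemma}

\begin{proof}
For $w\in\R^n$ and $k=1,2$, let $F_k(e,w)$ be the $k$th derivative of $F(e+tw)$ at $t=0$. The two quantities in the lemma are $-F_k(e,w)/n$ with $w_i=x_i^\top u$. We have
\[
F_1=\sum_j\frac{N_{j1}}{S_j},\qquad F_2=\sum_j\Big(\frac{N_{j2}}{S_j}-\frac{N_{j1}^2}{S_j^2}\Big),
\]
where $N_{jk}=h^{-k}\sum_iK^{(k)}\{(e_j-e_i)/h\}(w_j-w_i)^k$.

Put $\Lambda=h^{-1}\log n$ and $P_{ji}=(K_{ji}+n^{-1})/S_j$. Since $S_j\ge K(0)$, \eqref{col} shows that all row and column sums of $(P_{ji})$ are at most $C$. Condition \ref{c2} gives $|K^{(k)}|\le C(K+n^{-1})\log^kn$. Hence
\begin{equation}\label{der}
\frac{|N_{jk}|}{S_j}\le C\Lambda^k\sum_iP_{ji}|w_j-w_i|^k,\qquad |F_k(e,w)|\le C\Lambda^k\sum_i|w_i|^k ,
\end{equation}
where the Cauchy--Schwarz inequality handles the square in $F_2$.

Suppose that $(e,w)$ and $(e',w')$ differ only in coordinate $i$, and that all entries of $w,w'$ are bounded by $T$. Every ratio $N_{jk}/S_j$ is then bounded by $C(\Lambda T)^k$, and likewise for the primed quantities. For $j\ne i$ we have $1/2\le S_j/S_j'\le2$, and so
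\[
\Big|\frac{N_{jk}}{S_j}-\frac{N'_{jk}}{S'_j}\Big|\le\frac{|N_{jk}-N'_{jk}|}{S_j}+\frac{|N'_{jk}|}{S'_j}\frac{|S_j-S_j'|}{S_j}\le C(\Lambda T)^k(P_{ji}+P'_{ji}).
\]
Summing over $j$ shows that $F_k$ changes by at most $C(\Lambda T)^k$.

Now fix $(\delta,u,h)$. Let $T^2=2C_0\log n$, $\bar w_i=w_i\one(|w_i|\le T)$ and $v=w-\bar w$. The inequality of \citet{McD} states that a function of $n$ independent variables, which changes by at most $b$ when one variable changes, deviates from its mean by more than $tb\sqrt n$ with probability at most $2\exp(-2t^2)$. It applies to $F_k(e,\bar w)$ with $b=C(\Lambda T)^k$.

By Condition \ref{c3}, $E\exp\{\|v\|^2/(2C_0)\}\le(1+2/n)^n\le C$. As $F_1$ is linear and $F_2$ is a quadratic form in $w$, \eqref{der} yields
\[
|F_k(e,w)-F_k(e,\bar w)|\le C\Lambda^2\|v\|(T\sqrt n+\|v\|).
\]
Therefore, for $1\le t\le\sqrt n$,
\begin{equation}\label{conc}
P\big(|F_k(e,w)-EF_k(e,w)|>Ct\sqrt n\,\Lambda^2T^2\big)\le C\exp(-ct^2).
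\end{equation}

For large $n$ we have $p\le n$ and $h_-\ge n^{-1/4}$. Also $(1+|z|)|K^{(j)}(z)|$ is bounded for $j\le3$. Hence $F_k$ is Lipschitz in $(\delta,u,h)$ with constant at most $n^C(1+\sum_i\|x_i\|^3)$, whose mean is at most $n^{C'}$. It thus suffices to consider a net of mesh $n^{-C'-1}$, which can be chosen with at most $\exp(Cp\log n)$ points. Apply \eqref{conc} on the net, with $t$ a large multiple of $(p\log n)^{1/2}$. The resulting deviation of $F_k/n$ is of order $\{p\log^7n/(nh_-^4)\}^{1/2}\to0$.
\end{proof}

To compute expectations, define $D_{ii}=0$ and, for $i\ne k$,
\[
D_{ik}=F-F^{(i)}-F^{(k)}+F^{(i,k)} .
\]
The superscripts indicate observations deleted from all sums, with $h$ and $\rho$ unchanged. Given $Z$ independent of $\varepsilon$ and square integrable $U,V$, take $n$ i.i.d.\ copies of $(\varepsilon,Z,U,V)$. Let $e_i$ be the $i$th copy of $\varepsilon+Z$, and set
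\[
[U,V]_{n,Z}=(n-1)E(U^{[1]}V^{[2]}D_{12})=\frac1nE\sum_{i,k}U^{[i]}V^{[k]}D_{ik},
\]
where $U^{[i]}$ is the $i$th copy of $U$.

\begin{lemma}\label{l5}
Assume Condition \ref{c2}.
\begin{enumerate}
\item[(a)] Let $Z_n\to Z$, $U_n\to U$ and $V_n\to V$ as in Lemma \ref{l2}. If $h\to0$ and $nh\to\infty$, then $[U_n,V_n]_{n,Z_n}\to\langle U,V\rangle_Z$.
\item[(b)] Under Condition \ref{c1}, $E(U^{[1]}\partial_1F)=-[U,\psi]_{n,Z}$, where $\partial_i=\partial/\partial e_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\tau_j=K(0)/S_j\le1$. Let $\Pi$ be the matrix with zero diagonal and entries $\pi_{ji}=K_{ji}/S_j$ for $i\ne j$. Then $\pi_{ji}\le\min(\tau_j,1/2)$. The row sums of $\Pi$ are at most $1$, and its column sums are at most $C$ by \eqref{col}. Direct calculation gives, for $i\ne k$,
\[
D_{ik}=-\log(1-\pi_{ik})-\log(1-\pi_{ki})+\sum_j\log\Big\{1-\frac{\pi_{ji}\pi_{jk}}{(1-\pi_{ji})(1-\pi_{jk})}\Big\}.
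\]
The last fraction is at most $1/4$, because $S_j-K_{ji}\ge2K_{jk}$ for distinct $i,j,k$. Consequently $|D_{ik}|\le C(\Pi+\Pi^\top+\Pi^\top\Pi)_{ik}$. The symmetric matrix $D$ therefore has bounded absolute row sums, and hence bounded operator norm. This gives
\begin{equation}\label{schur}
|[U,V]_{n,Z}|\le C(EU^2\,EV^2)^{1/2}.
\end{equation}

Since $D$ depends only on $e$, we may replace $U_n,V_n$ by their conditional expectations given $\varepsilon+Z_n$. By Lemma \ref{l2} and \eqref{schur}, it then suffices to show that
\begin{equation}\label{lip}
[g_1(\varepsilon+Z_n),g_2(\varepsilon+Z_n)]_{n,Z_n}\to E\{g_1(\varepsilon+Z)g_2(\varepsilon+Z)\}
\end{equation}
for bounded Lipschitz functions $g_1,g_2$. Let
\[
D^0=\Pi+\Pi^\top-\Pi^\top\Pi=\Id-(\Id-\Pi)^\top(\Id-\Pi).
\]
Expanding the logarithms shows that, for $i\ne k$,
\[
|D_{ik}-D^0_{ik}|\le C\Big(\tau_i\pi_{ik}+\tau_k\pi_{ki}+\sum_j\tau_j\pi_{ji}\pi_{jk}\Big).
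\]
Also $|D^0_{ii}|\le\sum_j\tau_j\pi_{ji}$. Hence $\sum_{i,k}|D_{ik}-D^0_{ik}|\le C\sum_j\tau_j$.

Identify $g_1,g_2$ with the vectors of their values at $e_1,\dots,e_n$. The entries of $(\Id-\Pi)g_1$ are bounded. We have $1-\sum_i\pi_{ji}\le2\tau_j$, and \eqref{col} with $r=h^{-1/2}$ gives
\[
\|(\Id-\Pi)g_2\|_1\le C\sum_j\tau_j+\sum_{i,j}\pi_{ji}|g_2(e_j)-g_2(e_i)|\le C\sum_j\tau_j+Cnh^{1/2}.
\]
It follows that $|g_1^\top Dg_2-g_1^\top g_2|\le C\sum_j\tau_j+Cnh^{1/2}$.

By \eqref{cell}, $\sum_j\tau_j$ is at most a constant times the number of occupied cells. For every $T\ge1$, therefore,
\[
n^{-1}E\sum_j\tau_j\le CT/(nh)+CP(|\varepsilon+Z_n|>T).
\]
The left side tends to zero by tightness, which proves \eqref{lip}.

(b) For fixed $n$ and $h$, the function $F$ and its first two derivatives are bounded. Translation invariance gives $\sum_k\partial_kF=0$. By exchangeability and integration by parts in the second copy of $\varepsilon$,
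\[
E(U^{[1]}\partial_1F)=-(n-1)E(U^{[1]}\partial_2F)=-(n-1)E(U^{[1]}\psi^{[2]}F).
\]
We may replace $F$ by $D_{12}$ in the last expression. Indeed, $F^{(2)}$ and $F^{(1,2)}$ contribute nothing because $E\psi=0$. The term $F^{(1)}$ contributes a multiple of $E\partial_2F^{(1)}$, which vanishes by translation invariance and exchangeability.
\end{proof}

We shall use the following compactness property. Under Condition \ref{c3}, any sequence of pairs $(x^\top\delta,x^\top u)$ with $\|\delta\|\le R$ and $\|u\|=1$ is uniformly sub-Gaussian, even if the dimension varies. By Skorokhod's representation, a subsequence can be realized, independently of $\varepsilon$, so that it converges almost surely and in $L^4$.

\begin{lemma}\label{l6}
Assume Conditions \ref{c1}--\ref{c4}, and write $Z=x^\top\delta$ and $W=x^\top u$. Uniformly in $\|\delta\|\le R$, $\|u\|=1$ and $h\in[h_-,h_+]$,
\begin{align*}
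u^\top\nabla G_n(\delta)&=\langle W,\psi\rangle_Z+o_p(1)=u^\top\nabla G(\delta)+o_p(1),\\
u^\top\nabla^2G_n(\delta)u&=Q(Z,W)+o_p(1),
\end{align*}
where $Q(Z,W)=\langle W^2\psi,\psi\rangle_Z-\langle W\psi,W\psi\rangle_Z$.
\end{lemma}

\begin{proof}
Let $w_i=x_i^\top u$. By Lemma \ref{l5}(b),
\[
E\,u^\top\nabla G_n=-E(w_1\partial_1F)=[W,\psi]_{n,Z}.
\]
Since $\partial_1\partial_2F=\partial_1\partial_2D_{12}$, integration by parts and Lemma \ref{l5}(b) also give
\begin{align*}
E\,u^\top\nabla^2G_nu&=-E(w_1^2\partial_1^2F)-(n-1)E(w_1w_2\partial_1\partial_2D_{12})\\
&=-E\{w_1^2\psi(\varepsilon_1)\partial_1F\}-[W\psi,W\psi]_{n,Z}\\
&=[W^2\psi,\psi]_{n,Z}-[W\psi,W\psi]_{n,Z}.
\end{align*}
Take any sequence $(\delta_n,u_n,h_n)$. Every subsequence has a further subsequence that converges as in the compactness property. Along it, each square bracket and the corresponding angle bracket have the same limit, by Lemmas \ref{l5}(a) and \ref{l2}. Their differences therefore tend to zero uniformly. Lemmas \ref{l3} and \ref{l4} finish the proof.
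\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $Z=x^\top\delta$.

(a) Suppose first that $Z$ takes finitely many values and $0<t<t'$. Up to a translation, $t'Z$ is obtained from $tZ$ by widening the gaps between consecutive values one at a time. By \eqref{gap}, no step increases $M_s$. A general $Z$ is a pointwise limit of finitely valued functions of $Z$. The corresponding densities converge in $L^1$, and $|M_s(q)-M_s(\tilde q)|\le\|q-\tilde q\|_1$. The same continuity covers $t=0$. The assertion about $G$ follows from \eqref{layer}. Mixtures of densities that are unimodal and symmetric about zero keep these properties, so the argument also proves Remark \ref{r1}.

(b) By Lemmas \ref{l2} and \ref{l3}, $G$ is continuously differentiable and $\delta^\top\nabla G(\delta)=\langle Z,\psi\rangle_Z$. Since $E\psi=0$, Fubini's theorem gives
\[
\langle Z,\psi\rangle_Z=\int\Gamma(z_0)\,dz_0,\qquad\Gamma(z_0)=\langle\one(Z>z_0),\psi\rangle_Z .
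\]
By Lemma \ref{l3}, \eqref{layer} and \eqref{gap},
\begin{equation}\label{Gam}
\Gamma(z_0)=\lim_{d\downarrow0}\frac{\I(Z^d)-\I(Z)}d=\lim_{d\downarrow0}\int_0^\infty\!\!\int_0^\infty\frac{m_{ab}(0)-m_{ab}(d)}{d}\,\frac{da\,db}{a+b}.
\end{equation}
The integrand is nonnegative, so it remains to find an interval on which $\Gamma>0$.

Let $z_1<z_2$ be the two support points in the statement. For small $s>0$, the set $\{f>s\}$ is an interval $(u,v)$ with $u<0<v$, $f(u)=f(v)=s$ and $v-u>z_2-z_1$. Take any $z_0$ in the nonempty interval $(z_1,z_1+v)\cap(z_2+u,z_2)$, and translate $Z$ so that $z_0=0$. Then $P(-v<Z<0)>0$ and $P(0<Z<-u)>0$.

For $y\in[u,0]$ and $z\le0$ we have $f(y-z)\ge f(v-z)$. The inequality is strict if $-v<z<0$, because then $y-z\in(u,v)$. The functions $q_\pm$ are continuous, so this and its mirror image give
\[
q_-(v)<\min_{[u,0]}q_-,\qquad q_+(u)<\min_{[0,v]}q_+ .
\]
Choose $a$ strictly between the first two numbers and $b$ strictly between the last two. The function $q_-$ is nonincreasing on $[0,\infty)$, and $q_+$ is nondecreasing on $(-\infty,0]$. Hence there are $u<l<0<r<v$ with
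\[
\{q_->a\}\cap[u,\infty)=[u,r),\qquad\{q_+>b\}\cap(-\infty,v]=(l,v].
\]
Thus $m_{ab}(d)=r-l-d$ for small $d\ge0$. This holds on an open rectangle of pairs $(a,b)$, so Fatou's lemma in \eqref{Gam} gives $\Gamma(z_0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Letting $\alpha\to\infty$ shows that $\|q_{tZ}\|_\infty$ is nonincreasing in $t\ge0$ for every finitely valued $Z$.

Let $A$ be the compact set of maximizers of $f$, and suppose that its diameter $d$ is positive. As $A$ contains no interval, it has a longest gap, of length $g>0$. Fix $t\in(1-g/d,1)$. Choose a finite set $A'\subset A$ that contains both extreme points of $A$ and has consecutive spacings less than $g/t$. If $Z$ is uniform on $-A'$, then $q_Z(0)=\max f$. By monotonicity $q_{tZ}$ also attains the value $\max f$, so a translate of $tA'$ lies in $A$. Its spacings are less than $g$, so it lies on one side of the longest gap. This gives $td\le d-g$, a contradiction.

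We may therefore assume $A=\{0\}$. Let $P(Z=-1)=w=1-P(Z=0)$. As $w\downarrow0$, the maximizers of $q_{tZ}$ tend to zero, and hence
\[
\|q_{tZ}\|_\infty=(1-w)f(0)+wf(t)+o(w).
\]
It follows that $f(t)$ is nonincreasing in $t\ge0$. Replacing $Z$ by $-Z$ treats the other half-line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We work on the larger ball $\|\delta\|\le R+2$. All statements about $G_n$ below hold with probability tending to one.

The quantity $|Q(Z,W)|$ is uniformly bounded, and $Q(0,W)=J\,\mathrm{Var}(W)\ge Jc_0>0$. By compactness and Lemma \ref{l2}, there is $\kappa_0\in(0,R)$, not depending on $n$, such that $Q\ge Jc_0/2$ when $\|\delta\|\le\kappa_0$. Lemma \ref{l6} then gives a constant $C_1$ with
\begin{equation}\label{near}
\nabla^2G_n\succeq\tfrac14Jc_0\,\Id\ \text{ for }\|\delta\|\le\kappa_0,\qquad\|\nabla^2G_n\|\le C_1\ \text{ for }\|\delta\|\le R+2 .
\end{equation}

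Fix $\kappa\in(0,\kappa_0)$. Any $L^4$ limit $Z$ of variables $x^\top\delta$ with $\kappa\le\|\delta\|\le R+2$ has variance at least $c_0\kappa^2$. So $\langle Z,\psi\rangle_Z>0$ by Theorem \ref{t1}(b). Compactness and Lemmas \ref{l2} and \ref{l6} yield $c_\kappa>0$ such that
\begin{equation}\label{far}
\delta^\top\nabla G_n(\delta)\ge c_\kappa\quad\text{for }\kappa\le\|\delta\|\le R+2 .
\end{equation}

(d) As a function of $\delta$, the penalty is convex and has a subgradient of norm $o_p(1)$ at zero. By monotonicity of subgradients, each subgradient $v$ at $\delta$ satisfies $\delta^\top v\ge-o_p(1)$, uniformly on the ball. By \eqref{far}, the penalized criterion has no stationary point in the annulus and increases strictly along rays there. Its minimum over the ball is therefore attained in $\|\delta\|\le\kappa$, where it is strictly convex by \eqref{near}. This proves existence and uniqueness. Consistency follows because $\kappa$ is arbitrary.

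(a) The case of zero penalty gives a unique stationary point $\widehat\delta=\beta_0-\widehat\beta$, with $\|\widehat\delta\|=o_p(1)$. By \eqref{near}, $\|\nabla G_n(\delta)\|\le C_1\|\delta-\widehat\delta\|$. The quantity $(\delta-\widehat\delta)^\top\nabla G_n(\delta)$ is at least $Jc_0\|\delta-\widehat\delta\|^2/4$ for $\|\delta\|\le\kappa_0$. On the rest of the ball it is at least $c_{\kappa_0/2}-o_p(1)$. Hence it is at least $m\|\delta-\widehat\delta\|^2$ throughout, for some $0<m<C_1$.

(b) Put $\gamma_0=m/C_1^2$. For $\|\delta\|\le R+2$ and $0<\gamma\le\gamma_0$,
\[
\|\delta-\gamma\nabla G_n(\delta)-\widehat\delta\|^2\le(1-2\gamma m+\gamma^2C_1^2)\|\delta-\widehat\delta\|^2\le(1-\gamma m)\|\delta-\widehat\delta\|^2 .
\]
Once $\|\widehat\delta\|\le1$, iterates starting in $B(R)$ remain in $B(R+2)$, and the claim follows by induction.

(c) It suffices to show that $\sup_{\beta\notin B(R)}\ell_{nh}(\beta)<\ell_{nh}(\beta_0)$. Let $\Delta_n$ be the supremum, over all $\delta\in\R^p$, of the uniform distance between the empirical and true distribution functions of the residual. The Vapnik--Chervonenkis inequality for half-spaces in $\R^{p+1}$ gives $\Delta_n=O_p\{(p\log n/n)^{1/2}\}$. For a function of total variation $V$, its empirical and true means at the residuals differ by at most $V\Delta_n$.

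Let $\hat q_\delta$ be the density estimate in \eqref{lik}, including the term $n^{-1000}$. Since $f$ is uniformly continuous,
\[
\sup_\delta\|\hat q_\delta-q_\delta\|_\infty\le2K(0)\Delta_n/h_-+o(1)=o_p(1).
\]
Fix $0<\eta\le1$. The total variation of $\log(q_\delta+\eta)$ is at most $\|f'\|_1/\eta$. Hence, uniformly in $\delta\in\R^p$,
\[
-G_n(\delta)\le\int q_\delta\log(q_\delta+\eta)+o_p(1).
\]
The second derivative of $a\log(a+\eta)$ is at least $1/(1+\|f\|_\infty)$ on $[0,\|f\|_\infty]$. With $Z=x^\top\delta$ and an independent copy $Z'$, strong convexity gives
\[
\int f\log(f+\eta)-\int q_\delta\log(q_\delta+\eta)\ge cE\|f(\cdot-Z)-f(\cdot-Z')\|_2^2 .
\]
For $\|\delta\|\ge R$, the Paley--Zygmund inequality gives $P(|Z-Z'|\ge cR)\ge c$. Also $\inf_{|d|\ge cR}\|f-f(\cdot-d)\|_2>0$. Thus, with $c_1>0$ not depending on $\eta$,
\begin{equation}\label{upper}
\sup_{\|\delta\|\ge R}\{-G_n(\delta)\}\le\int f\log(f+\eta)-c_1+o_p(1).
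\end{equation}

For a lower bound at $\delta=0$, let $g(y)=(1+y^2)^{-1}$. By \eqref{cell}, $n^{-1}\sum_jg(\varepsilon_j)/\hat q_0(\varepsilon_j)\le C$. For observations with $f(\varepsilon_j)\le\eta$, use $\log\hat q_0\ge\log g-2(g/\hat q_0)^{1/2}$ and the Cauchy--Schwarz inequality. For the others, use uniform convergence of $\hat q_0$. This gives
\[
-G_n(0)\ge\int_{f>\eta}f\log f+\int_{f\le\eta}f\log g-C\Big(\int_{f\le\eta}f\Big)^{1/2}-o_p(1).
\]
The logarithmic moment makes $f\log g$ integrable, and Gibbs' inequality then shows that $\int f\log f$ is finite. As $\eta\downarrow0$, the nonrandom part of the last bound tends to $\int f\log f$, while that of \eqref{upper} tends to $\int f\log f-c_1$. Taking $\eta$ small proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Centering $x$ does not change \eqref{lik}. We may thus write $x^\top\delta=\sigma\xi$, where $\xi$ is standard normal. For $\kappa\le\|\delta\|\le R$, the scale $\sigma$ lies in a fixed compact subset of $(0,\infty)$. Dividing the residuals and the bandwidth by $\sigma$ leaves $F$ unchanged and turns the residual into $\xi+\varepsilon/\sigma$.

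Apply Lemma \ref{l5} with $\xi$ as the error and $\varepsilon/\sigma$ as $Z$. That lemma needs no moments of $Z$, and the score of $\xi$ is $\xi$ itself. Part (b) gives $E\,\delta^\top\nabla G_n(\delta)=[\xi,\xi]_{n,\varepsilon/\sigma}$. By part (a), along any sequence with $\sigma\to\sigma_0$ and $h\in[h_-,h_+]$, this tends to
\[
E\{E(\xi\mid\xi+\varepsilon/\sigma_0)^2\}.
\]
The limit is the Fisher information of the density of $\xi+\varepsilon/\sigma_0$. It is positive because a density on $\R$ cannot be constant. The expectations are therefore uniformly bounded away from zero for large $n$, and Lemma \ref{l4} proves the first assertion.

That assertion supplies \eqref{far}, which was the only place where the proof of Theorem \ref{t3} used unimodality or unbounded support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
(a) Write $\varepsilon=\xi+L\zeta$, where $\xi$ has density $f_0$ and $\zeta$ is an independent Bernoulli variable with mean $w$. At $\delta=L\theta$ the residual is $\xi+LV_\theta$, with $V_\theta=\zeta+x^\top\theta$. Let $I_L(\theta)$ be its mutual information with $(\zeta,x)$. By the chain rule, $I_L(\theta)-G(L\theta)$ does not depend on $\theta$.

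By Condition \ref{c3}, the support of $x$ contains affinely independent points $a_0,\dots,a_p$. There are exactly $3^p$ vectors $\theta_0$ such that
\[
(a_j-a_0)^\top\theta_0\in\{-1,0,1\},\qquad j=1,\dots,p,
\]
and one of them is zero. Fix such a $\theta_0$, and partition the support of $(\zeta,x)$ according to the value of $V_{\theta_0}$. If $H_0$ is the discrete entropy of this partition, then $I_L(\theta_0)\le H_0$. For each $j$, some class contains both a point with $x=a_0$ and a point with $x=a_j$.

Let $\theta=\theta_0+ru$ with $\|u\|=1$. Take $r>0$ so small that the $3^p$ balls of radius $r$ are disjoint and the values of $V_\theta$ on different classes remain uniformly separated. For some $j$ we have $|(a_j-a_0)^\top u|\ge c$, so the values of $V_\theta$ on one class spread over a length of at least $cr$. Split this class at its widest gap.

The refined partition has entropy at least $H_0+c'$, and the values of $V_\theta$ on different classes are at least $c''$ apart. Here $c',c''>0$ do not depend on $u$ or $L$. The class can be recovered from the residual with error probability at most $P(|\xi|\ge c''L/2)$. For large $L$, Fano's inequality gives $I_L(\theta)\ge H_0+c'/2$ for all $u$.

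Thus $G(L\theta_0)$ is strictly less than the minimum of $G$ on the sphere of radius $Lr$ about $L\theta_0$. The mixture $f$ satisfies Condition \ref{c1}. Integrating the gradient in Lemma \ref{l6} shows that $G_n-G_n(0)\to G$ in probability, uniformly on bounded sets. With probability tending to one, $G_n$ therefore has a local minimum inside each of the $3^p$ disjoint balls. Only one of these balls contains the origin.

(b) Let $T(\delta)=F(e)-n\log\{K(0)+\rho\}$, which differs from the likelihood by a constant. Then
\[
0\le T(\delta)\le K(0)^{-1}\sum_{i\ne j}K\{(e_j-e_i)/h_+\}.
\]
The density of $e_1-e_2$ is at most $C/|\delta|$, so the right side has mean at most $Cn^2h_+/|\delta|$. With $R_n=n^2h_+^{1/2}$ we obtain $T(\pm R_n)=o_p(1)$. The $x_i$ are almost surely distinct, so $T(\delta)\to0$ as $|\delta|\to\infty$.

Let $x_i,x_j$ be the closest pair of predictors. The birthday bound, applied to a partition of a fixed interval of positive probability into $\lceil\eta n^2\rceil$ equal cells with $\eta$ small, gives $|x_i-x_j|=O_p(n^{-2})$. By independence, $\varepsilon_i-\varepsilon_j$ has the law of $\varepsilon_1-\varepsilon_2$, which has no atom at zero. Hence $\delta^*=-(\varepsilon_i-\varepsilon_j)/(x_i-x_j)$ satisfies $P(|\delta^*|>R_n)\to1$. At $\delta^*$ the two residuals coincide, so $T(\delta^*)\ge2\log(3/2)$. With probability tending to one, $T$ therefore attains an interior maximum on one of the half-lines $\delta>R_n$ and $\delta<-R_n$.
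\end{proof}

\begin{thebibliography}{99}

\bibitem[Aishwarya et al.(2023)]{AALMZ}
Aishwarya, G., Alam, I., Li, D., Myroshnychenko, S. and Zatarain-Vera, O. (2023). Entropic exercises around the Kneser--Poulsen conjecture. \emph{Mathematika} 69, 841--866.

\bibitem[Aishwarya and Li(2024)]{AL}
Aishwarya, G. and Li, D. (2024). The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664.

\bibitem[Chen et al.(2014)]{CWZP}
Chen, B., Wang, G., Zheng, N. and Pr\'{\i}ncipe, J. C. (2014). An extended result on the optimal estimation under minimum error entropy criterion. arXiv:1401.6294.

\bibitem[Chen and Geman(2008)]{CG}
Chen, T.-L. and Geman, S. (2008). On the minimum entropy of a mixture of unimodal and symmetric distributions. \emph{IEEE Trans. Inform. Theory} 54, 3166--3174.

\bibitem[Chen, Ma and Zhou(2017)]{CMZ}
Chen, X., Ma, X. and Zhou, W. (2017). Distribution regression. arXiv:1712.08781.

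\bibitem[Feng et al.(2024)]{FKXS}
Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

\bibitem[Guo et al.(2005)]{GSV}
Guo, D., Shamai, S. and Verd\'u, S. (2005). Additive non-Gaussian noise channels: mutual information and conditional mean estimation. In \emph{Proc. IEEE Int. Symp. Inform. Theory}.

\bibitem[Lewis and Thompson(1981)]{LT}
Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{J. Appl. Probab.} 18, 76--90.

\bibitem[McDiarmid(1989)]{McD}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem[Mei et al.(2018)]{MBM}
Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.

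\bibitem[Vrins et al.(2007)]{VPV}
Vrins, F., Pham, D.-T. and Verleysen, M. (2007). Mixing and non-mixing local minima of the entropy contrast for blind source separation. \emph{IEEE Trans. Inform. Theory} 53, 1030--1042.

\bibitem[Wolsztynski et al.(2005)]{WTP}
Wolsztynski, E., Thierry, E. and Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. \emph{Signal Processing} 85, 937--949.

\bibitem[Yao and Zhao(2013)]{YZ}
Yao, W. and Zhao, Z. (2013). Kernel density-based linear regression estimate. \emph{Comm. Statist. Theory Methods} 42, 4499--4512.

\bibitem[Yuan and De Gooijer(2007)]{YD}
Yuan, A. and De Gooijer, J. G. (2007). Semiparametric regression with kernel error model. \emph{Scand. J. Statist.} 34, 841--869.

\end{thebibliography}

\end{document}
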